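\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\def\R{{\mathbb R}}
\def\cV{{\mathcal V}}
\def\Pf{\noindent{\it Proof.\;}}
\def\qed{\hfill$\diamond$\medskip}
\newcommand{\spn}[1]{\langle #1\rangle}

\begin{document}
\mainmatter
\title{Greedy Max-Flow on Regular Spaces and Matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Two paths $P,Q$ of a regular space $\cV$ can be uncrossed into paths $P\wedge Q$ and $P\vee Q$. We ask when the paths can be ordered so that $P\wedge Q$ never comes after $P$ or $Q$. These are exactly the priority orders under which the Ford-Fulkerson method never cancels flow, and they need at most $\dim\cV$ augmentations. We show that such an order exists if and only if the return element $r$ lies in no $M(K_{3,3})$ minor. More generally, the circuits through an element $r$ of an arbitrary matroid have a fixed order in which greedy packing is optimal for all capacities if and only if $r$ lies in no $U_{2,4}$, $F_7^*$ or $M(K_{3,3})$ minor. Among connected regular spaces, uncrossing can be made associative precisely for co-flows.
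\end{abstract}

\section{Introduction}
Let $\cV\subseteq\R^E$ be a regular space, such as the space of flows or of co-flows of a directed graph, and let $r\in E$ be a return element. Given bounds $\ell\le 0\le u$, consider the problem
$$
\max f_r\quad\mbox{s.t.}\quad f\in\cV,\quad \ell_j\le f_j\le u_j\ \ (j\ne r).
$$
For $\ell=0$, Faigle, Kern and Peis~\cite{FKP} prove that $|E|^2$ shortest path augmentations solve it. Their tool is an algebra that uncrosses two paths $P,Q$ into paths $P\wedge Q$ and $P\vee Q$. The notation suggests an order, but none is given, and the two paths play interchangeable roles. \emph{Is there an order in which $P\wedge Q$ lies below $P$ and $Q$?} As we will see, this asks for a priority list of the paths, fixed before the bounds are known, under which no augmentation undoes any part of an earlier one.

\medskip
The classical example is the top-to-bottom order in a graph that is planar together with its return arc. Ford and Fulkerson~\cite{FF} showed that the uppermost path meets every minimal cut only once, and noted that $K_{3,3}$ has no such path. Matuschke and Peis~\cite{MP} studied this order as a lattice. Beyond planarity, the closest result we know is due to Wagner~\cite{Wagner}: a graph in which no $K_{3,3}$ minor contains $r$ has a path that meets every minimal cut once, so the planar algorithm extends to such graphs. This provides a good path in each subgraph, whereas a priority list has to make all these choices consistently. Fixed orders of this kind are known for transportation problems as Monge and feasibility sequences (see~\cite{AHS}). The packing problems in which \emph{every} order works were determined by Hoffman and Tucker~\cite{HT}.

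\medskip
We answer the question for all matroids. The circuits through $r$ can be ordered so that greedy packing is always optimal if and only if no minor containing $r$ is isomorphic to $U_{2,4}$, $F_7^*$ or $M(K_{3,3})$. By Seymour's theorem~\cite{Sey77}, the first two minors characterize the integral max-flow min-cut property. So the existence of a greedy order costs exactly one more excluded minor. The result extends Wagner's theorem from graphs to matroids, and its conclusion is stronger already for graphs. In a regular space only $M(K_{3,3})$ matters, and the order yields a maximum flow after at most $\dim\cV$ augmentations. Finally, we show that $\wedge$ can be a true meet operation only in the case of co-flows.

\section{Paths and cuts}
We refer to Oxley~\cite{Oxley} for standard matroid theory. Let $M$ be a matroid on $E$ and let $r\in E$ not be a loop. A \emph{path} is a circuit containing $r$, and a \emph{cut} is a cocircuit containing $r$. If $e\ne r$ lies on a path, then some cut meets that path in exactly $\{r,e\}$, and the same holds with paths and cuts interchanged. For $r\in F\subseteq E$, every cut of $M|F$ has the form $D\cap F$ for a cut $D$ of $M$, and every such set $D\cap F$ contains a cut of $M|F$.

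\medskip
We rely on the following published results. The second is stated in dual form.

\begin{lemma}[Bixby~\cite{Bixby}]\label{l.bixby}
Every element of a connected non-binary matroid lies in a $U_{2,4}$ minor.
\end{lemma}

\begin{lemma}[Asano, Nishizeki, Seymour~\cite{ANS}]\label{l.ans}
If $L$ is a triad of a $3$-connected binary matroid that is not cographic, then some $F_7^*$ or $M(K_{3,3})$ minor contains $L$.
\end{lemma}

\begin{lemma}[Tseng, Truemper~\cite{TT}; Seymour~\cite{Sey80}]\label{l.decomp}
Let $M$ be binary and $3$-connected, with no $3$-separation into two sets of at least four elements each. If no $F_7^*$ minor contains $r$, then $M$ is regular or $F_7$. If $M$ is regular, then it is graphic, cographic or $R_{10}$.
\end{lemma}

Now let $\cV$ be a regular space, \emph{i.e.}, the kernel of a totally unimodular matrix. The minimal supports $\|f\|$ of its nonzero vectors are the circuits of a regular matroid $M$, which determines $\cV$ up to sign changes of coordinates. A $\{0,\pm1\}$-vector of $\cV$ whose support is a circuit is \emph{primitive}. We identify a path with the primitive vector $P$ on it that has $P_r=1$.

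A vector $g$ \emph{conforms} to $f$ if $g_jf_j>0$ for all $j\in\|g\|$. Every integral $f\in\cV$ is a sum of primitive vectors conforming to $f$. Such a decomposition of $P+Q$ contains exactly two paths, which are called $P\wedge Q$ and $P\vee Q$ in~\cite{FKP}. Thus the possible choices for $P\wedge Q$ are the paths that conform to $P+Q$. The paths $P,Q$ are \emph{conformal} if $P_jQ_j\ge0$ for all $j$. Each cut of $M|F$ is the support of a $\{0,\pm1\}$-vector $D$ such that
\begin{equation}\label{eq.cut}
\sum_{j\ne r}D_jP_j=1\quad\mbox{for all paths $P$ in $F$.}
\end{equation}

\section{The ordering problem}
Given capacities $c:E-r\to\R_+$, a \emph{packing} assigns nonnegative weights to the paths of $M$ so that the paths through any $j\ne r$ have total weight at most $c_j$. Its value is the sum of all weights. The \emph{greedy packing} for a linear order runs through the paths in that order and gives each as much weight as the remaining capacities allow. We call the order \emph{greedy} if this packing has maximum value for every $c$.

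A path $P\subseteq F$ is \emph{safe in $F$} if $|P\cap D|=2$ for every cut $D$ of $M|F$. The first half of the next proof is the argument of~\cite{FF}.

\begin{lemma}\label{l.safe}
An order is greedy if and only if, for every $F\subseteq E$ that contains a path, the first path in $F$ is safe in $F$.
\end{lemma}

\Pf Assume the condition. At any stage, let $F$ consist of $r$ and the elements with positive remaining capacity. The minimum remaining capacity of a cut is the same in $M$ as in $M|F$. The next path to receive a weight $\varepsilon>0$ is the first path in $F$. It is safe, so the minimum drops by exactly $\varepsilon$. In the end $F$ contains no path and the minimum is $0$. Hence the greedy value equals the capacity of a cut, and is optimal.

Conversely, let the first path $P$ in $F$ meet a cut $D$ of $M|F$ in more than two elements. Put $c=1$ on $D-r$, $c=|E|$ on $F\setminus D$, and $c=0$ elsewhere. For each $e\in D-r$, take a path in $F$ that meets $D$ in $\{r,e\}$. These paths form a packing of value $|D|-1$. The greedy packing uses $P$, which consumes capacity on $D-r$ at least twice. So its value is smaller.
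\qed

In particular, a greedy order induces a greedy order on every restriction.

\medskip
In a regular space, a path $P$ is \emph{augmenting} for a feasible $f$ if $f+\varepsilon P$ is feasible for some $\varepsilon>0$. By conformal decomposition, $f$ is optimal if there is no such path. The \emph{ordered Ford-Fulkerson method} starts with $f=0$ and repeatedly augments as far as possible along the first augmenting path. It is \emph{cancellation-free} if the paths it uses are pairwise conformal.

\begin{lemma}\label{l.regular}
For a linear order on the paths of a regular space $\cV$, the following are equivalent:
\begin{enumerate}
\item[(a)] The order is greedy.
\item[(b)] For all paths $P,Q$, one can choose $P\wedge Q$ with $P\wedge Q\le P$ and $P\wedge Q\le Q$.
\item[(c)] The ordered Ford-Fulkerson method is cancellation-free for all $\ell\le0\le u$.
\end{enumerate}
In this case the method stops after at most $\dim\cV$ augmentations.
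\end{lemma}

\Pf (a)$\Rightarrow$(b). Let $R$ be the first path in $F=\|P\|\cup\|Q\|$. Suppose $R_eP_e=-1$, and take a cut $D$ of $M|F$ that meets $P$ in $\{r,e\}$. By (\ref{eq.cut}), $D_eP_e=1$. So $D_eR_e=-1$, and (\ref{eq.cut}) shows that $R$ is not safe, a contradiction. Thus $R$ is conformal with $P$, and likewise with $Q$. Hence it conforms to $P+Q$.

(b)$\Rightarrow$(c). Suppose the method uses a path $Q$ that is not conformal with some earlier path, and let $P$ be the last such earlier path. Take $R=P\wedge Q$ as in (b). As $P$ does not conform to $P+Q$, we have $R<P$. Consider $j\in\|R\|-r$, say with $R_j=1$. If $P_j=1$, then $f_j<u_j$ held when $P$ was chosen. Otherwise $P_j=0$ and $Q_j=1$. By the choice of $P$, the value $f_j$ did not decrease between the choices of $P$ and $Q$. So again $f_j<u_j$ held when $P$ was chosen. The case $R_j=-1$ is symmetric. Hence $R$ was augmenting at that time, contrary to $R<P$.

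(c)$\Rightarrow$(a). Suppose the first path $P$ in $F$ is not safe. By (\ref{eq.cut}), $D_eP_e=-1$ for some cut $D$ of $M|F$ and some $e\ne r$. Let $Q$ be a path in $F$ that meets $D$ in $\{r,e\}$, so that $Q_e=-P_e$. Change the signs of coordinates so that $P\ge0$ and $P+Q\ge0$. Put $\ell=0$. Put $u=1$ on $\|P\|\cap\|D\|$, $u=2$ on the rest of $\|P\|\cup\|Q\|$, and $u=0$ elsewhere. The first augmentation gives $f=P$, which is not optimal since $P+Q$ is feasible. Every element of $\|D\|-r$ is now at its upper bound. So the next path decreases one of them, and is not conformal with $P$.

Finally, each augmentation drives some coordinate to a bound. Under (c), all later paths vanish in that coordinate. So the paths used are linearly independent.
\qed

\section{Greedy orders}
The existence of a greedy order is settled by the following theorem.

\begin{theorem}\label{t.main}
For a matroid $M$ and a non-loop element $r$, the following are equivalent:
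\begin{enumerate}
\item[(i)] The paths of $M$ have a greedy order.
\item[(ii)] Every $F\subseteq E$ that contains a path contains a path that is safe in $F$.
\item[(iii)] No minor of $M$ containing $r$ is isomorphic to $U_{2,4}$, $F_7^*$ or $M(K_{3,3})$.
\end{enumerate}
In particular, a regular space has an order as in Lemma~\ref{l.regular} if and only if $r$ lies in no $M(K_{3,3})$ minor.
\end{theorem}

For graphs, (iii)$\Rightarrow$(ii) is Wagner's theorem. The work lies in (iii)$\Rightarrow$(i). Call $M$ \emph{admissible} if it is binary and no $F_7^*$ or $M(K_{3,3})$ minor contains $r$. In the manner of~\cite{Sey80,TT}, we decompose an admissible matroid along $3$-separations. We then order the pieces in a way that survives gluing.

\subsection{Splits}
In this subsection, $M$ is binary and $3$-connected of rank at least $3$. We view $E$ as a spanning set of nonzero vectors in a space over $GF(2)$, and write $\spn{X}$ for the span of $X$. For such a set of vectors, $3$-connectivity means:
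\begin{equation}\label{eq.conn}
\mbox{no two proper subspaces $A,B$ with $\dim(A\cap B)\le1$ cover $E$.}
\end{equation}
A \emph{split} is a pair $(A,B)$ of proper subspaces that cover $E$ and satisfy $\dim(A\cap B)=2$. Its \emph{line} is the triangle $T$ of nonzero vectors in $A\cap B$. The split is \emph{rooted} if $r\in T$. We write $M_A$, $M_B$ and $\hat M$ for the matroids on $(E\cap A)\cup T$, $(E\cap B)\cup T$ and $E\cup T$. By (\ref{eq.conn}), $M_A$ spans $A$ and $M_B$ spans $B$. Both have rank at least $3$ and smaller rank than $M$.

\begin{lemma}\label{l.lift}
$M_A$ is $3$-connected. Every split of $M_A$ can be written as $(A',B')$ with $T\subseteq B'$, and then $(A',B'+B)$ is a split of $M$ with the same line as $(A',B')$.
\end{lemma}

\Pf Let proper subspaces $A',B'$ of $A$ cover $M_A$. One of them, say $B'$, contains two elements of $T$ and hence all three. Then $(B'+B)\cap A=B'$. So $A'$ and $B'+B$ are proper subspaces that cover $E$ and intersect in $A'\cap B'$. Both claims follow.
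\qed

A \emph{tripod} on $T$ is a set of three elements, its \emph{legs}, that forms an $M(K_4)$ with $T$. We picture it as a new vertex joined to the corners of $T$. The next lemma is of a familiar type in the theory of $3$-sums (cf.~\cite{Sey80}).

\begin{lemma}\label{l.tripod}
Let $Z$ be a component of $M_A/T$ and $e\in Z$. Then $M_A|(T\cup Z)$ has a minor consisting of $T$ and a tripod on $T$ that contains $e$.
\end{lemma}

\Pf Let $Z'$ be the union of the other components. If $Z$ did not span $T$, then $\spn{Z}$ and $\spn{Z'\cup T}$ would violate (\ref{eq.conn}) for $M_A$. So it suffices to treat any binary matroid $N$ on $T\cup Z$ in which $Z$ spans the triangle $T$ and $N/T$ is connected and loopless. We use induction on $|Z|$.

If $N/T$ has rank $1$, any basis of $N$ within $Z$ that contains $e$ is a tripod. Let the rank be at least $2$, and let $g\in Z-e$. If $N/T/g$ is connected, we pass to $N/g$. Otherwise $(N/T)\setminus g$ is connected, and we pass to $N\setminus g$ unless $g$ is a coloop of $N|Z$. Suppose that neither step applies to any $g$. Then $Z$ is a basis of $N$, so $N/T$ has corank $2$ and at least four elements. Being binary and connected, it has a series pair. Contracting a member $g\ne e$ of this pair keeps it connected, a contradiction.
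\qed

The contracted set is skew to $T$, and therefore to $B$. So in $M$ or $\hat M$ we can \emph{shrink} $E\setminus B$ to a tripod containing any prescribed element of $E\setminus B$, without affecting the elements in $B$.

\medskip
A triangle of a cographic matroid $M^*(G)$ is a \emph{star} if it consists of the edges at a vertex of degree three of $G$. We note two facts.
\begin{enumerate}
\item[(S1)] If $M_A$ and $M_B$ are cographic with star $T$, then $\hat M$ is cographic. Its graph arises by removing the two vertices and joining the loose ends of corresponding edges.
\item[(S2)] If $M=M^*(G)$ and a triangle $T$ is not a star, then $M/T$ is disconnected and $T$ is the line of a split. Indeed, the edge sets $E_1,E_2$ of the two components of $G\setminus T$ are nonempty, and $(\spn{E_1\cup T},\spn{E_2\cup T})$ is a split.
\end{enumerate}

\begin{lemma}\label{l.parts}
Let $(A,B)$ be a split of an admissible $M$. If $r\in B$, then $M_B$ is admissible. If $r\notin B$, then $M_B$ is cographic with star $T$.
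\end{lemma}

\Pf We use that $F_7^*$ and $M(K_{3,3})$ have no circuit of size at most three.

Let $r\in B$. A forbidden minor of $M_B$, formed by contracting an independent set and deleting, must delete some $z\in T$. But $M_B\setminus z$ is a minor of $M$: shrink $E\setminus B$ to a tripod and contract the leg opposite to $z$, so that the other legs take the places of $T-z$. Hence $M_B$ is admissible.

Let $r\notin B$. In $\hat M$, shrink $E\setminus B$ to a tripod $L\ni r$, and call the result $N$. It is the union of the $3$-connected matroids $M_B$ and $M(K_4)$, which share $T$. So it is $3$-connected by (\ref{eq.conn}), and $L$ is a triad. Each $z\in T$ forms a triangle with two legs. Therefore a forbidden minor of $N$ containing $L$ would be a minor of $N\setminus T$, and thus of $M$. By Lemma~\ref{l.ans}, $N=M^*(G)$ for a $3$-connected graph $G$.

In $G$, the set $L$ is a triangle, and each $z\in T$ forms a minimal edge cut with two edges of $L$. Let $v$ be their common end. Since $G-v$ is $2$-connected, the side of this cut containing $v$ is $\{v\}$. So $T$ is a star of $M^*(G/L)=M_B$.
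\qed

\subsection{The pieces}
Label the vertices of $K_5$ as $s,t,a_1,a_2,a_3$, with $r=st$, and let $\Delta$ be the triangle $a_1a_2a_3$. A $3$-connected binary matroid is a \emph{crown} if it is $M(K_5)$, or if it has a split with line $\Delta$ such that $M_A=M(K_5)$ and $M_B$ is cographic with star $\Delta$. In a crown, the four edges at $s$ form a cocircuit, and so do the four edges at $t$.

\begin{proposition}\label{p.pieces}
Let $M$ be admissible and $3$-connected of rank at least $3$. If $M$ has no rooted split, then $M$ is cographic, $F_7$ or a crown.
\end{proposition}

\Pf Suppose first that $M$ has no split at all. Any four elements have rank at least $3$, so Lemma~\ref{l.decomp} applies. Every single-element deletion of $R_{10}$ is $M(K_{3,3})$, so $R_{10}$ is not admissible. It remains to consider $M=M(G)$ with $G$ nonplanar and $r=st$. A cutset of three vertices would give a split, so $G$ is $4$-connected.

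For distinct neighbours $v,w\ne t$ of $s$, delete all edges at $s$ except $st,sv,sw$. The resulting graph is $3$-connected, and hence planar by Lemma~\ref{l.ans}. Thus the $3$-connected graph $G-s$ is planar, and $t,v,w$ lie on a common face of its unique embedding. Let $\Phi(v)$ be the set of faces containing $t$ and $v$. These sets intersect pairwise. They have no common member, because $G$ is nonplanar. In particular none is a singleton. By $3$-connectivity, each $v$ is then adjacent to $t$, and $\Phi(v)$ consists of the two faces at the edge $tv$. Such pairs of consecutive faces around $t$ can intersect pairwise without a common member only if $t$ has degree three in $G-s$ and all three pairs occur. So $s$ and $t$ have the same three further neighbours. As $G$ is $4$-connected, $G=K_5$.

\medskip
Now suppose that $M$ has a split. Choose one, $(A,B)$ with line $T$, such that $r\notin B$ and $\dim A$ is minimal. By Lemmas~\ref{l.lift} and~\ref{l.parts}, $M_B$ is cographic with star $T$, and $M_A$ satisfies the hypotheses of the proposition. Moreover, by minimality,
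\begin{equation}\label{eq.min}
\mbox{$M_A$ has no split $(A',B')$ with $T\subseteq B'$ and $r\notin B'$.}
\end{equation}
By induction on the rank, there are three cases.

If $M_A$ is cographic, then $T$ is a star by (S2) and (\ref{eq.min}). So $M$ is cographic by (S1).

If $M_A=F_7$, shrink $E\setminus A$ to a tripod. Its legs and the four elements of $M_A\setminus T$ are seven points of rank $4$ that avoid the third plane through $T$. They form an $F_7^*$ containing $r$, which is excluded.

Finally let $M_A$ be a crown, with defining split $(A',B')$ unless $M_A=M(K_5)$. If $T$ contains no edge at $s$ or $t$, then (\ref{eq.min}) forces $M_A=M(K_5)$ and $T=\Delta$. So $M$ is a crown. Otherwise, as $T$ avoids $r$ and meets cocircuits evenly, we may assume $T=\{sa_1,sa_2,a_1a_2\}$. Shrink $E\setminus A$ to a tripod, with centre $v$ joined to $s,a_1,a_2$. If $M_A=M(K_5)$, we find a $K_{3,3}$ with sides $\{s,a_1,a_2\}$ and $\{t,v,a_3\}$. If not, we also shrink the elements of $M_A$ outside $A'$ to a tripod on $\Delta$, with centre $w$. Then $w$ takes over the role of $a_3$ and reaches $s$ through $a_3$. Neither construction uses an element of $T$. So $M$ has an $M(K_{3,3})$ minor containing $r$, a contradiction.
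\qed

\subsection{Constructing the order}
If $T$ is a triangle through $r$, we call an order \emph{adapted} to $T$ if the paths that avoid $T-r$ precede all others. From now on we verify greediness by Lemma~\ref{l.safe}.

\begin{lemma}\label{l.basic}
A cographic matroid has a greedy order, which can be adapted to any given star through $r$. A crown or $F_7$ has a greedy order adapted to any given triangle through $r$.
\end{lemma}

\Pf Let $M=M^*(G)$ with $G$ connected and $r=st$. The paths are the edge cuts $\delta(S)$ with $s\in S$ and $t\notin S$ such that $S$ and its complement are connected. Take any linear extension of the inclusion order on these sets $S$. Let $F$ contain a path. Let $K$ be the vertex set of the component of $s$ in $G\setminus F$, and let $S_0$ be the complement of the component of $t$ in $G-K$. Then $\delta(S_0)\subseteq\delta(K)\subseteq F$ is a path, and every path $\delta(S)\subseteq F$ has $S_0\subseteq S$. So $\delta(S_0)$ is first in $F$. The cuts of $M|F$ are circuits of $G/(E\setminus F)$, where $K$ is a single vertex. Hence they meet $\delta(K)$ at most twice, and $\delta(S_0)$ is safe.

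Given a star $T\ni r$, let $t$ be its vertex. Then $\delta(S)$ avoids $T-r$ if and only if $S$ avoids the other ends of these two edges. This property passes to subsets, so the linear extension can be adapted to $T$.

\medskip
In $F_7$, list the three triangles through $r$, with $T$ last, and then the other paths. Each of the latter meets $T-r$, so the order is adapted. A triangle through $r$ is safe in any binary matroid. If $F$ contains a path but none of these triangles, then $|F|\le4$. So $F$ is that path, which is then safe.

\medskip
For a crown, we may add any missing elements of $\Delta$. Put $x_i=sa_i$ and $y_i=a_it$. The triangles through $r$ are $T_i=\{r,x_i,y_i\}$, and we may assume $T=T_3$. Every path contains an odd number of the $x_i$ and an odd number of the $y_i$. So a path other than $T_1,T_2,T_3$ contains exactly one $x_i$ and one $y_j$, with $i\ne j$. We say that it has \emph{type} $ij$.

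Let $k$ be the third index. The graph $K_5\setminus\{y_i,x_j\}$ is a wheel in which $\Delta$ and $T_k$ bound faces. By (S1), $M\setminus\{y_i,x_j\}$ is cographic with star $T_k$. So it has a greedy order $<_{ij}$ in which the paths of type $ij$ come first. Order the paths of $M$ as
$$
T_1,\ T_2,\ \mbox{type }12,\ \mbox{type }21,\ T_3,\ \mbox{the other four types},
$$
using $<_{ij}$ within type $ij$. This order is adapted to $T_3$. Suppose the first path $P$ in $F$ is not a triangle, and has type $ij$. Since $T_i$ and $T_j$ precede $P$, we have $y_i,x_j\notin F$. So $P$ is also first in $F$ with respect to $<_{ij}$, and is safe.
\qed

Let $M$ be the $2$-sum of $M_1$ and $M_2$ with base element $x$, where $r\ne x$ lies in $M_2$. In $M_1$ we take $x$ as the return element. A path of $M$ is either a path $P_2$ of $M_2$ avoiding $x$, or a set $(P_1\cup P_2)-x$ for paths $P_i$ of $M_i$ containing $x$. The same description holds for cuts. Given orders for $M_1$ and $M_2$, the \emph{lexicographic order} compares $P_2$ first and then $P_1$.

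\begin{lemma}\label{l.2sum}
The lexicographic order obtained from two greedy orders is greedy.
\end{lemma}

\Pf Let $P$ be first in $F$. Put $F_1=(F\cap E(M_1))+x$. Let $F_2$ be $F\cap E(M_2)$, with $x$ added if $F_1$ contains a path of $M_1$. Then $P_2$ is first in $F_2$. If $x\in P_2$, then $P_1$ is first in $F_1$. A cut $D$ of $M|F$ arises from a cut $D_2$ of $M_2|F_2$ and, if $x\in D_2$, a cut $D_1$ of $M_1|F_1$. We have $P_2\cap D_2=\{r,e\}$ for some $e$. If $e\ne x$, then $P\cap D=\{r,e\}$. If $e=x$, then $P\cap D$ consists of $r$ and the single element of $(P_1\cap D_1)-x$.
\qed

\begin{lemma}\label{l.glue}
Let $(A,B)$ be a rooted split of $M$ with line $T$. If $M_B$ has a greedy order and $M_A$ has a greedy order adapted to $T$, then $M$ has a greedy order.
\end{lemma}

\Pf It suffices to order the paths of $\hat M$. Put $X=E\setminus B$ and $T=\{r,x,y\}$. Call a path \emph{early} if it lies in $X+r$. With every other path $P$ we associate paths $P_B$ of $M_B$ and $P_A$ of $M_A$. If $P\cap X=\emptyset$, let $P_B=P$ and $P_A=T$. Otherwise, the independent sets $P\cap X$ and $P\setminus X$ have the same sum $z\in T$. As $P$ is not early, $r\notin\spn{P\cap X}$. It follows that $z\in\{x,y\}\setminus P$ and that
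$$
P_B=(P\setminus X)+z,\qquad P_A=(P\cap X)\cup(T-z)
$$
are paths. In both cases, $P$ is the symmetric difference of $P_A$, $P_B$ and $T$. List the early paths first, in the order of $M_A$, and then the others, lexicographically by $(P_B,P_A)$. Let $P$ be the first path in a set $F$.

\medskip
Suppose $P$ is early, and put $F_1=(F\cap X)\cup T$. Since the order of $M_A$ is adapted, $P$ is first in $F_1$ for that order. Hence it is safe in $F_1$. Let $D$ be a cut of $\hat M|(F\cup T)$, and let $U$ be the span of its complement. By the modular law,
$$
U\cap\spn{F_1}=\spn{F_1\setminus D}+\big(\spn{(F\cap B)\setminus D}\cap\spn{F_1}\big).
$$
The nonzero vectors of the last term lie in $T\cap U\subseteq F_1\setminus D$. So $F_1\setminus D$ spans the hyperplane $U\cap\spn{F_1}$ of $\spn{F_1}$, and $D\cap F_1$ is a cut of $M_A|F_1$. Thus $|P\cap D|=2$. Hence $P$ is safe in $F\cup T$, and therefore in $F$.

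\medskip
Suppose $P$ is not early. Then $r\notin\spn{F\cap X}$, so $F\cap X$ spans at most one element of $T$. If it spans none, $\hat M|F$ is the direct sum of its restrictions to $F\cap X$ and $F\cap B$. Then $P$ is first in $F\cap B$ for the order of $M_B$, and is safe.

Otherwise we may assume that $F\cap X$ spans $x$. Put $F'=F\cap(X+x)$. Then $\hat M|F$ is the $2$-sum of
$$
N_1=\big(M_A|(F'\cup\{r,y\})\big)/y\qquad\mbox{and}\qquad N_2=M_B|\big((F\setminus F')+x\big),
$$
where the base element is $r$ in $N_1$ and $x$ in $N_2$. (It does no harm if $x$ is a coloop of $N_2$.) Before the contraction, $r$ and $y$ are in series. So $N_1$ inherits a greedy order from $M_A$, as does $N_2$ from $M_B$. On the paths in $F$, our order is the resulting lexicographic order. By Lemma~\ref{l.2sum}, $P$ is safe.
\qed

\paragraph{Proof of Theorem~\ref{t.main}.} Lemma~\ref{l.safe} gives (i)$\Rightarrow$(ii).

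\medskip
Assume (ii), and suppose $N=(M|F)/C$ is one of the three minors and contains $r$. Let $P$ be safe in $F$. The set $P\setminus C$ contains a path of $N$, and the cuts of $N$ are cuts of $M|F$. So $N$ has a safe path. But in $U_{2,4}$ and $F_7^*$, every path is itself a cut with more than two elements. In $K_{3,3}$ with sides $\{s,a,a'\}$ and $\{t,b,b'\}$ and with $r=st$, we may assume that the path contains $sb$ and $at$. Both edges lie in the cut $\delta(\{s,a,b'\})$. This proves (iii).

\medskip
Assume (iii). Only the component of $r$ matters, so let $M$ be connected. By Lemma~\ref{l.bixby}, $M$ is admissible. We use induction on the rank and then on $|E|$. If $M$ is not $3$-connected, it is a $2$-sum of $M_1$ and $M_2$ as above. Each $M_i$ is isomorphic to a proper minor of $M$, with its return element corresponding to $r$. So Lemma~\ref{l.2sum} applies.

Let $M$ be $3$-connected. If it has rank at most $2$, it is cographic. In that case, or if it has no rooted split, Lemma~\ref{l.basic} and Proposition~\ref{p.pieces} give the order. Otherwise choose a rooted split $(A,B)$, with line $T$, such that $\dim A$ is minimal. Both parts are admissible by Lemma~\ref{l.parts}, so $M_B$ has a greedy order by induction. By Lemma~\ref{l.lift}, $M_A$ is $3$-connected and has no rooted split. So it is $F_7$, a crown or cographic, and in the last case $T$ is a star by (S2). Lemma~\ref{l.basic} gives a greedy order of $M_A$ adapted to $T$, and Lemma~\ref{l.glue} completes the proof.
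\qed

\section{Associative uncrossing}
Theorem~\ref{t.main} tells us when $P\wedge Q$ can be made a lower bound of $P$ and $Q$. To make it the greatest lower bound in a partial order is strictly harder.

\begin{theorem}\label{t.lattice}
For a regular space $\cV$ with connected matroid $M$, the following are equivalent:
\begin{enumerate}
\item[(i)] The paths $P\wedge Q$ can be chosen so that $\wedge$ is commutative and associative.
\item[(ii)] The paths $P\wedge Q$ and $P\vee Q$ can be chosen as meet and join of a lattice.
\item[(iii)] $\cV$ is the space of co-flows of a directed graph.
\end{enumerate}
\end{theorem}

Let $K_{3,3}^+$ arise from the $K_{3,3}$ with sides $\{s,t,v\}$ and $\{a_1,a_2,a_3\}$ by adding the edge $st$. An \emph{obstacle} is a subdivision of $K_5$ or $K_{3,3}^+$ with $r$ on the subdivided edge $st$.

\begin{lemma}\label{l.obstacle}
The flow space of an obstacle does not satisfy (i).
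\end{lemma}

\Pf Subdivision does not affect the path algebra, so consider $K_5$ or $K_{3,3}^+$. Call the three paths $T_i=sa_it$ \emph{short}. Every other path starts with $sa_i$ and ends with $a_jt$ for some $i\ne j$, and is said to have type $ij$. Suppose $\wedge$ is as in (i). Since $P\wedge P=P$, it is the meet of a partial order. Let $P$ be minimal among the paths that are not short. Let $ij$ be its type and $k$ the third index.

Some path $Q$ of type $ki$ is not conformal with $P$. Indeed, for $P=sa_iva_jt$, $sa_ia_jt$ or $sa_ia_ka_jt$, take $Q=sa_kva_it$, $sa_ka_ja_it$ or $sa_ka_it$, respectively. Then $P\wedge Q<P$, so $P\wedge Q$ is short. Looking at the edges at $s$ and $t$, we find $P\wedge Q=T_i$. Symmetrically, $P\wedge Q'=T_j$ for a path $Q'$ of type $jk$.

No third path conforms to $T_i+T_j$, so $T_i$ and $T_j$ are comparable. By symmetry let $T_i<T_j$. Now $T_j\wedge Q\le T_j<P$, so $T_j\wedge Q$ is short, and it can only be $T_j$. Hence $T_j\le P\wedge Q=T_i$, a contradiction.
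\qed

The next lemma is a rooted form of Kuratowski's theorem. For related statements about minors, see~\cite{Cos}. We need restrictions, because it is not evident that (i) survives contraction.

\begin{lemma}\label{l.kuratowski}
If $M$ is connected, regular and admissible but not cographic, then some restriction of $M$ is the circuit matroid of an obstacle.
\end{lemma}

\Pf We use induction on the rank and then on $|E|$. If $M$ is a $2$-sum, one part is not cographic. A series extension of that part is a restriction of $M$, with $r$ in the series class of its return element. So we may assume that $M$ is $3$-connected.

The parts of a split of $M$ are regular, since they arise from minors of $M$ by a $Y$-$\Delta$ exchange on a tripod. Moreover, each component $Z$ in Lemma~\ref{l.tripod} now \emph{contains} a subdivided tripod. To see this, write the $M(K_4)$ as $N/C$, with $N$ a restriction and $C$ independent. Then $N^*$ is regular of rank $3$ and contains $M(K_4)$. So each element of $C$ is a coloop of $N$ or is in series with one of the six other elements. As $T$ is a circuit, that element must be a leg.

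If $M$ has no rooted split, it is a crown by Proposition~\ref{p.pieces}. Then either $M=M(K_5)$, or the seven edges at $s$ and $t$ form an obstacle with a subdivided tripod on $\Delta$.

Now let $(A,B)$ be a rooted split with line $T=\{r,x,y\}$. If $\hat M/T$ has at least three components, then $r$ and three subdivided tripods form a subdivided $K_{3,3}^+$. Otherwise $M_A/T$ and $M_B/T$ are connected. By (S1) and (S2), one part, say $M_A$, is not cographic. It contains an obstacle $H$ by induction. Take a subdivided tripod in $E\setminus A$. If $H$ uses neither $x$ nor $y$, we are done. If it uses just one, replace that element by two subdivided legs. If it uses both, then $T$ is a triangle $swt$ of $H$, and we replace $x$ and $y$ by the whole tripod. A subdivided $K_{3,3}^+$ remains one. In a subdivided $K_5$, the centre of the tripod and the two other branch vertices are now each joined to $s,t,w$, which again gives a subdivided $K_{3,3}^+$.
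\qed

\paragraph{Proof of Theorem~\ref{t.lattice}.} Clearly (ii) implies (i). Assume (i). Any linear extension of the semilattice order satisfies Lemma~\ref{l.regular}(b), so $M$ is admissible by Theorem~\ref{t.main}. Property (i) passes to restrictions. By Lemmas~\ref{l.obstacle} and~\ref{l.kuratowski}, $M$ is cographic, which is (iii).

\medskip
The implication (iii)$\Rightarrow$(ii) is the classical lattice of minimal cuts (cf.~\cite{Esc}). Write the paths as signed cuts $\delta(S)$, as in Lemma~\ref{l.basic}, and order them by inclusion of the sets $S$. In
$$
\delta(S)+\delta(S')=\delta(S\cap S')+\delta(S\cup S'),
$$
both terms on the right conform to the sum. The component $K$ of $s$ in $S\cap S'$ has a connected complement. So $\delta(K)$ is a path. It is the meet of $\delta(S)$ and $\delta(S')$, and it conforms to $\delta(S\cap S')$. Symmetrically, the join conforms to $\delta(S\cup S')$. Hence meet and join occur together in a conformal decomposition.
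\qed

\section*{Final remarks}
For the flows of a $2$-connected graph $G$ with return arc $r=st$, the two theorems separate two notions. The path algebra can be made a lattice exactly if $G$ is planar, while it can be ordered exactly if no $K_{3,3}$ minor contains $r$. The latter class includes every $G$ for which $G-\{s,t\}$ is a forest, and so contains graphs of arbitrarily large genus. Matuschke and Peis~\cite{MP} construct a path lattice whenever $G\setminus r$ is planar. This is consistent with Theorem~\ref{t.lattice}, because their meet may use an edge that $P$ and $Q$ traverse in opposite directions.

\medskip
By Theorem~\ref{t.main}, adaptivity does not help a greedy packing rule that sees only which elements are exhausted. If some restriction has no safe path, the capacities in the proof of Lemma~\ref{l.safe} defeat whichever path the rule picks first. Otherwise a single fixed list succeeds. Like~\cite{FKP}, we have counted augmentations and have not considered the time needed to find each path.

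\end{document}
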